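# The Price of Stationarity for Expected Nash Welfare over a Finite Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much expected Nash Social Welfare an agent loses by ignoring its history in a multi-objective Markov decision process with $n$ users, $T$ rounds, nonnegative rewards, and a state that includes the round number. Fan, Peng, Tian, and Fain showed that stationary policies can lose a factor of $n$. We show that the worst-case factor lies between $T^n-(T-1)^n$ and $T^n$. For binary rewards, the lower bound is tight up to a factor of $\frac{n}{n-1}+\frac{\ln T}{n}$. For the related objective of maximizing the probability that every user is served, it is exact. The construction extends to policies with $m$ memory states: for binary rewards and fixed $n>2m$, their worst-case loss is $T^{\Theta(n/m)}$. Finally, for binary rewards and every fixed $n\ge2$, the best stationary policy is NP-hard to approximate within $T^{n-1-\eta}$ for any $\eta\in(0,1)$, while a factor of $O(T^{n-1}\log T)$ is achievable in polynomial time.

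## 1 Introduction

Imagine a mobile clinic that should treat each of several villages during a day's tour. Its route planner sees the vehicle's position and the time, but keeps no record of the villages treated. Road closures make the tour unpredictable. Two tours can therefore reach the same junction at the same hour having treated different villages, and the planner cannot tell them apart. The operator could buy a planner that keeps records. How much could that be worth?

Fan, Peng, Tian, and Fain [1] model such tasks as maximizing the expected Nash Social Welfare (NSW), the geometric mean of the rewards that $n$ users accumulate in an episode. Their algorithm conditions its actions on accumulated reward. To justify this, they give an example in which every stationary policy obtains at most a $1/n$ fraction of the optimum. The example leaves open how large the loss can be, and whether stationary policies have any guarantee at all.

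In this paper, we determine the loss almost exactly. A stationary policy can always bet on a schedule that says when each user will be rewarded. The time of the last user need not be guessed, which leaves $T^n-(T-1)^n$ bets in $T$ rounds. Our main construction shows that, in the worst case, a stationary policy can do essentially no better than to place one such bet.

The difficulty is that the environment is itself Markov and fully observed. To punish every wrong guess about the past, it must keep some record in its state, and the agent can read that record. We resolve this with counters that move up or down according to the agent's guesses. The step lengths are chosen so that a policy that sees the counters one round at a time cannot exploit the direction of motion.

### 1.1 Contributions and Outline

Sections 2 and 3 cover earlier work and notation. We then prove the following.

1. In Section 4 we define the price of stationarity. We observe that NSW is a boundary case among the $p$-mean welfare functions. The price has a bound independent of $T$ for $0<p\le1$, and with unrestricted rewards it is infinite for $p<0$.
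2. In Section 5 we prove Theorem 1, our main result. The price for NSW lies between $T^n-(T-1)^n$ and $T^n$, and the lower bound is nearly tight when the positive rewards have bounded ratio. For the probability of serving every user, the price is exactly $T^n-(T-1)^n$.
3. In Section 6 we treat policies with $m$ memory states. For binary rewards and fixed $n>2m$, Theorem 2 gives a price of $T^{\Theta(n/m)}$. For the probability of serving every user, the price is bounded in $T$ if and only if $m\ge n$.
4. In Section 7 we consider fixed $n$ and binary rewards. Theorem 3 shows that, unless P = NP, the best polynomial-time approximation factor for the optimal stationary policy has exponent exactly $n-1$ in $T$.

These are bounds on ratios. In our lower-bound instances, even an optimal policy serves all users with small probability.

## 2 Related Work

When the objective is the welfare of the *expected* reward vector, as in Mandal and Gan [3], it depends only on occupancy measures, and randomized Markov policies are optimal. For expected welfare, history matters [1]. Peng, Tian, and Fain [2] show that it suffices to remember the accumulated reward and the time. They obtain an additive approximation for a constant number of objectives. The need for memory has also been studied for state entropy [4] and for other notions of fairness [5].

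Serving every user is known in verification as *generalized reachability*. Fijalkow and Horn [6] show that $2^n-1$ memory states are necessary and sufficient to win such games, using an example of Chatterjee, Henzinger, and Horn for necessity. Randour, Raskin, and Sankur [7] show that exponential memory is needed in MDPs. In their example, the agent must complement a sequence of random choices, and a gap of $2^{\lfloor n/2\rfloor}$ for stationary policies is implicit in it. Delgrange et al. [8] prove that achieving two expected-reward thresholds with a deterministic stationary policy is NP-complete.

Our work differs in asking for the worst-case approximation ratio as a function of both $n$ and $T$. We know of no earlier matching bounds on this ratio for either objective.

We borrow several ideas. Our step distribution is a form of the Hilbert-matrix distribution with which Srinivasan and Yehudayoff [9], building on Kwapień and Pełczyński [10], bound the discrepancy of the greater-than function. Our survival probabilities telescope as in potential-based reward shaping [11]. The upper bound uses the classical fact that exponential utilities admit Markov optimal policies [12]. The count in Section 6 is in the style of Sauer's lemma [13]. The crossing tracks of Section 7 follow grid constructions for disjoint paths [14, 15].

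## 3 Preliminaries

**Multi-objective Markov Decision Process.** Write $[n]=\{1,\dots,n\}$. Throughout, $n,T\ge2$. An MOMDP with $n$ users and $T$ rounds has disjoint finite layers of states $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{T+1}$. In round $t$, the agent is in a state $s\in\mathcal S_t$ and picks one of finitely many actions. The environment then draws a reward $\mathbf r_t\in\mathbb R_{\ge0}^n$ and a state in $\mathcal S_{t+1}$ from a finitely supported joint distribution that depends only on $s$ and the action. To *stop* means to pay $\mathbf 0$ in this and all later rounds. The return is $\mathbf G=\sum_{t=1}^T\mathbf r_t$.

A discount factor can be absorbed into the rewards, since the state determines the round. The deterministic rewards of [1] can simulate one of our rounds in two steps, by passing through a state that records the outcome. In our accounting, the example of [1] has $T=2$.

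Rewards have *spread* $R\ge1$ if every coordinate lies in $\{0\}\cup[1,R]$. They are *binary* if $R=1$. We write $R=\infty$ when they are unrestricted. A user is *served* once it has received positive reward, and $U_t$ denotes the set of users served in the first $t$ rounds.

**Policies.** A general policy may depend on the whole history. A policy with *$m$ memory states* keeps a variable $\mu$ that takes $m$ values. It draws its action from a distribution depending on $(s,\mu)$, and then draws its new memory from a distribution depending on $(s,\mu,a,\mathbf r,s')$. It is *stationary* if $m=1$. Stationary policies thus know the round number, which strengthens our lower bounds and is needed for our upper bounds.

No state is visited twice, so all random choices of such a policy can be drawn in advance. It is therefore a mixture of deterministic policies with $m$ memory states, and one of these does at least as well.

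## 4 Problem Formulation

We maximize $\mathbb E_\pi[W(\mathbf G)]$ for two choices of $W$:
$$\mathrm{NSW}(\mathbf G)=\Big(\prod_{i=1}^nG_i\Big)^{1/n},\qquad \mathrm{ALL}(\mathbf G)=\mathbb 1[G_i>0\text{ for all }i].$$
Let $\mathrm{OPT}$ be the optimal value over all policies, and $\mathrm{OPT}_m$ the optimal value with $m$ memory states.

**Definition 1.** For $W=\mathrm{NSW}$, let $\rho_m(n,T,R)$ be the supremum of $\mathrm{OPT}/\mathrm{OPT}_m$ over MOMDPs with $n$ users, $T$ rounds, spread $R$, and $\mathrm{OPT}>0$. Define $\rho^{\mathrm{all}}_m(n,T)$ in the same way for $W=\mathrm{ALL}$, where spread is irrelevant. For $m=1$ we call these the **price of stationarity**.

**Example (Two rounds).** In round 1, the environment draws a uniformly random proper subset $U$ of $[n]$. With probability $\epsilon^{|U|}$ it pays 1 to each user in $U$ and moves to a fixed state $s_2$. Otherwise it stops. At $s_2$, the agent names a proper subset $A$, and with probability $\epsilon^{n-|A|}$ all users outside $A$ are paid 1.

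Everyone can be served only if $A\subseteq U$, and then both draws succeed with probability $\epsilon^{n+|U|-|A|}$. Naming $A=U$ gives expected NSW $\epsilon^n$. A fixed $A$ gives at most $\epsilon^n\big(\frac1{2^n-1}+2\epsilon\big)$. Letting $\epsilon\to0$ shows that the price is at least $2^n-1$.

### 4.1 Other Welfare Functions

Let $W_p(\mathbf G)=(\frac1n\sum_iG_i^p)^{1/p}$, so that NSW is the limit $p\to0$. For $p<0$, set $W_p=0$ when a coordinate vanishes.

**Proposition 1.** *For $0<p\le1$, every MOMDP satisfies $\mathrm{OPT}\le n^{1/p-1}\mathrm{OPT}_1$ under $W_p$. For $p<0$ and unrestricted rewards, the ratio is unbounded even when $T=2$.*

*Proof.* For $0<p\le1$ we have $n^{1-1/p}W_1\le W_p\le W_1$, and the linear objective $W_1$ has a stationary optimal policy.

For $p<0$ we have $\min_iG_i\le W_p\le n^{1/|p|}\min_iG_i$, so it suffices to treat the minimum. In round 1, user 1 receives $4^i$ with probability $2^{-i}$ for $i\in[J]$, and nothing with the remaining probability. All outcomes lead to the same state. There, action $j\in[J]$ pays $4^j$ to all other users with probability $2^{-j}$, and nothing otherwise. The pair $(i,j)$ contributes $2^{-|i-j|}$ to the expected minimum. Choosing $j=i$ earns $J$, while every fixed $j$ earns less than 3. ∎

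## 5 Optimizing Welfare without Memory

Let $D=T^n-(T-1)^n$, the number of vectors in $[T]^n$ with largest coordinate $T$.

**Theorem 1.** *For all $n,T\ge2$ and $1\le R\le\infty$, we have $\rho_1^{\mathrm{all}}(n,T)=D$ and*
$$D\ \le\ \rho_1(n,T,R)\ \le\ \min\left\{T^n,\ \Big(\frac n{n-1}+\frac{\ln(RT)}n\Big)D\right\}.$$

Since $D\ge(1-e^{-n/T})T^n$, the bounds agree up to a factor $1+o(1)$ for unrestricted rewards as $n/T\to\infty$. For fixed $n$ and $R$, they place the price between $\Omega(T^{n-1})$ and $O(T^{n-1}\log T)$. We prove the lower bounds in Section 5.1 and the upper bounds in Section 5.2.

### 5.1 Hiding the Past

We prove the lower bounds in a form that also covers policies with memory.

**Definition 2.** A **service chain** is a Markov chain $X_1\subseteq\dots\subseteq X_T$ of subsets of $[n]$, possibly time-inhomogeneous, with $X_{T-1}\ne[n]=X_T$ almost surely. Its **guessing probability** is
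$$c_m=\max_{F_1,\dots,F_{T-1}}\Pr[X_t\in F_t\text{ for all }t<T],$$
where each $F_t$ is a fixed family of at most $m$ subsets of $[n]$.

**Proposition 2.** *For every service chain and every $m$, both $\rho_m(n,T,1)$ and $\rho_m^{\mathrm{all}}(n,T)$ are at least $1/c_m$.*

*Proof.* We build an MOMDP in which the agent must repeatedly report the set of served users. Lemma 1 shows that one false report costs nearly all welfare. Lemmas 2 and 3 show that the state is of almost no help in reporting correctly.

Fix $\epsilon\in(0,1)$ and integers $M\ge1$ and $K>2nTM$. Let $H_M=\sum_{h=1}^M1/h$, and let $\nu$ be the distribution on $[M]$ with $\nu(h)=1/(hH_M)$. For $A\subseteq[n]$ and a vector of counters $\mathbf k\in[K]^n$, put
$$\Phi(A,\mathbf k)=\sum_{i\notin A}k_i .$$
Unless the episode has stopped, the state after round $t$ is a pair $(t,\mathbf k)$.

*Round 1.* There is one action. Draw $B$ from the law of $X_1$ and, independently, $\mathbf k'$ uniformly from $[K]^n$. With probability $\epsilon^{nK-\Phi(B,\mathbf k')}$, pay 1 to each user in $B$ and move to $(1,\mathbf k')$. Otherwise stop.

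*Round $t+1$, for $1\le t<T$.* In state $(t,\mathbf k)$, the agent chooses a *report* $A$ in the support of $X_t$. Draw $B$ from the law of $X_{t+1}$ given $X_t=A$. Draw $h_1,\dots,h_n$ from $\nu$, independently of each other and of $B$, and set
$$k_i'=\begin{cases}k_i+h_i,&i\in A,\\ k_i-h_i,&i\notin A.\end{cases}$$
If $\mathbf k'\notin[K]^n$, stop. Otherwise, with probability $\epsilon^{\Phi(A,\mathbf k)-\Phi(B,\mathbf k')}$, pay 1 to each user in $B\setminus A$ and move to $(t+1,\mathbf k')$. With the remaining probability, stop.

The last exponent equals $\sum_{i\in B\setminus A}k_i+\sum_{i\notin B}h_i\ge0$, so the probabilities are valid. All rewards are binary.

A report in round $t+1$ is *truthful* if it equals $U_t$. The *free process* is the same MOMDP with every power of $\epsilon$ replaced by 1. For a deterministic policy $\pi$, let $w(\pi)$ be the probability that the free process completes all $T$ rounds without stopping and with only truthful reports.

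**Lemma 1 (False reports are punished).** *For $W\in\{\mathrm{NSW},\mathrm{ALL}\}$ and every deterministic policy $\pi$,*
$$\epsilon^{nK}w(\pi)\le\mathbb E_\pi[W(\mathbf G)]\le\epsilon^{nK}\big(w(\pi)+T\epsilon\big).$$

*Proof.* Consider a round after the first that does not stop. Let $U$ be the served set before it, so that $U'=U\cup(B\setminus A)$ is the served set after it. Define
$$\xi=\big[\Phi(A,\mathbf k)-\Phi(B,\mathbf k')\big]-\big[\Phi(U,\mathbf k)-\Phi(U',\mathbf k')\big].$$
User $i$ contributes to $\xi$ as follows.

- If $i\in A\cap U$, it contributes to neither bracket.
- If $i\notin A\cup U$, then $i\in B$ exactly when $i\in U'$, so its two contributions cancel.
- If $i\in U\setminus A$, it contributes only to the first bracket. The amount is $k_i\ge1$ if $i\in B$, and $h_i\ge1$ otherwise.
- If $i\in A\setminus U$, then $i\notin U'$, and it contributes $-(k_i-k_i')=h_i\ge1$.

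So $\xi=0$ for a truthful report and $\xi\ge1$ otherwise.

Now take a prefix of a trajectory that ends in the first round $t$ with $U_t=[n]$. The second brackets telescope against the exponent of round 1, and $\Phi([n],\cdot)=0$. Hence the probability of the prefix is its probability in the free process times $\epsilon^{nK+\sum\xi}$.

If all reports in the prefix are truthful, the served set after each round is the drawn set $B$. Since $X_{T-1}\ne[n]$, the prefix then has length $T$. Each user is paid exactly once, so $W=1$. Since $X_T=[n]$, these prefixes are exactly the trajectories counted by $w(\pi)$.

Every other such prefix has $\sum\xi\ge1$, and each of its continuations has $W\le T$. The prefixes are disjoint events of the free process, so their free probabilities sum to at most 1. Trajectories with no such prefix have $W=0$. ∎

Identify $[K]$ with $\mathbb Z_K$. Let $P_A$ be the transition operator of the counters under report $A$, with arithmetic modulo $K$. It acts on $L^2(\mathbb Z_K^n)$ with the uniform probability measure.

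**Lemma 2 (Direction is hidden).** *For every $A$, we have $\|P_A\|\le1$ and $\|P_A-P_\emptyset\|\le10n/H_M$.*

*Proof.* We first recall the classical bound
$$\Big|\sum_{h=1}^M\frac{\sin h\theta}h\Big|\le1+\pi<5 .$$
By periodicity and symmetry, assume $0<\theta\le\pi$. Each term with $h\le1/\theta$ has absolute value at most $\theta$, so these terms contribute at most 1. The sum of $\sin h\theta$ over any interval of integers has absolute value at most $1/\sin(\theta/2)\le\pi/\theta$. The remaining weights $1/h$ are decreasing and below $\theta$, so summation by parts bounds the rest by $\pi$.

Let $\hat\nu(\theta)=\sum_h\nu(h)e^{\mathrm ih\theta}$. Then $|\hat\nu|\le1$, and the bound above gives $|\hat\nu(\theta)-\hat\nu(-\theta)|\le10/H_M$.

The characters of $\mathbb Z_K^n$ form an orthonormal eigenbasis for every $P_A$. The eigenvalue at frequency $(\theta_1,\dots,\theta_n)$ is
$$\prod_{i\in A}\hat\nu(\theta_i)\prod_{i\notin A}\hat\nu(-\theta_i).$$
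It has modulus at most 1, and removing one user from $A$ changes it by at most $10/H_M$. ∎

**Lemma 3 (The state does not help).** *Every deterministic policy $\pi$ with $m$ memory states satisfies $w(\pi)\le c_m+10nT/H_M$.*

*Proof.* Let $F_t(\mathbf k)$ be the family of at most $m$ reports that $\pi$ can make in state $(t,\mathbf k)$.

Run the service chain $X$, draw $\mathbf k_1$ uniformly and independently, and obtain $\mathbf k_{t+1}$ from $\mathbf k_t$ by a step of $P_{X_t}$. This process can be coupled to agree with the free process for as long as reports are truthful and counters stay in range. Therefore
$$w(\pi)\le\Pr[X_t\in F_t(\mathbf k_t)\text{ for all }t<T].\tag{1}$$

Condition on $X=x$, and let $E_t$ be multiplication by the function $\mathbf k\mapsto\mathbb 1[x_t\in F_t(\mathbf k)]$. The conditional probability of the event in (1) is
$$\big\langle 1,\ E_1P_{x_1}E_2P_{x_2}\cdots P_{x_{T-2}}E_{T-1}1\big\rangle .$$
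Every factor has norm at most 1. By Lemma 2, replacing each $P_{x_t}$ in turn by $P_\emptyset$ changes this number by at most $10nT/H_M$ in total.

After the replacement, the average over $x$ is the probability of the same event with counters that are independent of $X$. Conditioned on those counters, the families $F_t(\mathbf k_t)$ are fixed, so the probability is at most $c_m$. ∎

The policy that always reports $U_t$ completes the free process whenever all initial counters lie in $(TM,K-TM]$. So it has $w\ge1-2nTM/K$. For both objectives, Lemmas 1 and 3 give
$$\frac{\mathrm{OPT}}{\mathrm{OPT}_m}\ \ge\ \frac{1-2nTM/K}{c_m+10nT/H_M+T\epsilon}.$$
Choosing $M$ large, then $K$ large and $\epsilon$ small, brings the right side arbitrarily close to $1/c_m$. This proves Proposition 2. ∎

*Proof of the lower bounds in Theorem 1.* Draw $\boldsymbol\tau$ uniformly from the $D$ vectors in $[T]^n$ with largest coordinate $T$, and let $X_t=\{i:\tau_i\le t\}$. Fix $t<T$. Given $X_1,\dots,X_t$, the coordinates outside $X_t$ are uniform over the vectors with entries in $\{t+1,\dots,T\}$ and largest entry $T$. This law depends only on $t$ and $X_t$, so $X$ is a service chain.

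The sets $X_1,\dots,X_{T-1}$ determine $\boldsymbol\tau$, so $c_1=1/D$. Apply Proposition 2. ∎

### 5.2 Betting on a Schedule

We now split the objective into terms that have stationary optimal policies. We use the convention $0^0=1$.

**Lemma 4.** *Let $j\in[n]$, $b\in[T]$, and $z\in[0,1)$. Let $f_1,\dots,f_b$ be nonnegative functions of a reward vector, and put $Y=\sum_{t=b}^Tr_{t,j}$. Among all policies, a deterministic stationary policy maximizes*
$$\mathbb E\Big[(1-z^Y)\prod_{t=1}^bf_t(\mathbf r_t)\Big].$$

*Proof.* Set $V=1$ on $\mathcal S_{T+1}$. For $s\in\mathcal S_t$, with expectations over the outcome $(\mathbf r,s')$ of action $a$, set
$$V(s)=\begin{cases}\min_a\mathbb E[z^{r_j}V(s')],&t>b,\\ \max_a\mathbb E[f_b(\mathbf r)(1-z^{r_j}V(s'))],&t=b,\\ \max_a\mathbb E[f_t(\mathbf r)V(s')],&t<b.\end{cases}$$
Given the history before a round $t>b$, the objective is a constant minus a nonnegative multiple of $\prod_{t'\ge t}z^{r_{t',j}}$. Given the history before a round $t\le b$, it is a nonnegative multiple of $(1-z^Y)\prod_{t'=t}^bf_{t'}(\mathbf r_{t'})$. By backward induction, an action attaining $V(s)$ is optimal after every history ending in $s$. ∎

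**Lemma 5.** *The set $[T]^n$ can be partitioned into $D$ classes, each of the form*
$$C=\{\mathbf t:\ t_i=u_i\text{ for }i\ne j,\ \ b\le t_j\le T\},\qquad\text{where }b\ge u_i\text{ for all }i\ne j.$$

*Proof.* Let $j(\mathbf t)$ be the largest index at which $\mathbf t$ attains its maximum. Map $\mathbf t$ to the vector obtained by raising that coordinate to $T$. The image consists of the $D$ vectors $\mathbf u$ with largest coordinate $T$, and we take the fibers as classes.

If $\mathbf u$ has at least two coordinates equal to $T$, its fiber is $\{\mathbf u\}$. Take $j=j(\mathbf u)$ and $b=T$. If only $u_j$ equals $T$, the fiber consists of the vectors that agree with $\mathbf u$ outside $j$ and have $j(\mathbf t)=j$. This has the stated form, with $b$ equal to $\max_{i\ne j}u_i$ or one more. ∎

*Proof of the upper bounds in Theorem 1.* For a class $C$, put
$$Z_C=\prod_{i\ne j}r_{u_i,i}^{1/n},\qquad Y_C=\sum_{t=b}^Tr_{t,j}.$$
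Both $Z_C$ and $\mathbb 1[Z_C>0]$ have the form $\prod_{t\le b}f_t(\mathbf r_t)$. Expanding the product of the returns gives
$$\prod_iG_i=\sum_{\mathbf t\in[T]^n}\prod_ir_{t_i,i}=\sum_CZ_C^nY_C.\tag{2}$$

*Serving every user.* By (2), $\mathrm{ALL}$ is the maximum of the $D$ indicators $\mathbb 1[Z_C>0]\,\mathbb 1[Y_C>0]$. By Lemma 4 with $z=0$, the expectation of each indicator is maximized by a stationary policy. It is therefore at most $\mathrm{OPT}_1$ under every policy. Summing gives $\mathrm{OPT}\le D\cdot\mathrm{OPT}_1$.

*NSW with unrestricted rewards.* By (2) and the subadditivity of $x^{1/n}$, NSW lies between the maximum and the sum of the $T^n$ monomials $\prod_ir_{t_i,i}^{1/n}$. Lemma 4 applies to each monomial with $j=j(\mathbf t)$, $b=t_j$, and $z=0$, because $Y>0$ whenever the monomial is positive. As before, $\mathrm{OPT}\le T^n\,\mathrm{OPT}_1$.

*NSW with finite spread.* Put $\beta=1/n$ and $L=RT$. By (2),
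$$\max_CZ_CY_C^\beta\ \le\ \mathrm{NSW}(\mathbf G)\ \le\ \sum_CZ_CY_C^\beta .\tag{3}$$
Each $Y_C$ lies in $\{0\}\cup[1,L]$. For $y$ in this set and $\lambda>0$,
$$1-e^{-\lambda y}\le\min\{1,\lambda y\}\le g(\lambda)\,y^\beta,\qquad g(\lambda)=\min\{1,\ \lambda^\beta,\ \lambda L^{1-\beta}\}.$$
Let $\sigma$ be any policy, and let $\pi$ be the stationary maximizer from Lemma 4 with $z=e^{-\lambda}$. By the left inequality in (3),
$$\mathbb E_\sigma[Z_C(1-e^{-\lambda Y_C})]\le\mathbb E_\pi[Z_C(1-e^{-\lambda Y_C})]\le g(\lambda)\,\mathrm{OPT}_1 .$$
We integrate this using the standard identity
$$y^\beta=\frac\beta{\Gamma(1-\beta)}\int_0^\infty(1-e^{-\lambda y})\,\lambda^{-1-\beta}\,d\lambda .$$
Splitting the integral at $1/L$ and $1$, and using $\Gamma(1-\beta)\ge1$, we obtain
$$\mathbb E_\sigma[Z_CY_C^\beta]\le\beta\Big(\frac1{1-\beta}+\ln L+\frac1\beta\Big)\mathrm{OPT}_1=\Big(\frac n{n-1}+\frac{\ln(RT)}n\Big)\mathrm{OPT}_1 .$$
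Summing over the $D$ classes in (3) finishes the proof of Theorem 1. ∎

## 6 Optimizing Welfare with Bounded Memory

Proposition 2 reduces lower bounds for bounded memory to a counting problem. We use it to show how the exponent of $T$ falls as memory grows.

**Theorem 2.** *Fix $n\ge2$ and $m\ge1$.*

*(a) For every integer $d$ with $m\le d\le n-1$, both $\rho_m(n,T,1)$ and $\rho_m^{\mathrm{all}}(n,T)$ are*
$$\Omega\Big(T^{\lfloor(n-1)/d\rfloor\,(d-m+1)/d}\Big)$$
*as $T\to\infty$, with a constant depending only on $n$.*

*(b) For all $T$ and finite $R$,*
$$\rho_m^{\mathrm{all}}(n,T)\le n!\,T^{\lfloor(n-1)/m\rfloor},\qquad\rho_m(n,T,R)\le RT\,\rho_m^{\mathrm{all}}(n,T).$$

Taking $d=m$ shows that $\rho_m^{\mathrm{all}}$ is bounded in $T$ exactly when $m\ge n$. If $n>2m$, taking $d=2m$ shows that the exponent of $T$ for NSW with binary rewards lies between $\frac{n-1}{8m}$ and $\frac{3(n-1)}{2m}$.

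*Proof of (a).* Let $\ell=\lfloor(n-1)/d\rfloor$ and $q=\lfloor((T-1)/\ell)^{1/d}\rfloor$, and assume $T$ is large enough that $q\ge2$. Divide the first $\ell q^d\le T-1$ rounds into $\ell$ blocks of length $q^d$, and give each block its own $d$ users. At least one user remains, and all remaining users are served in round $T$.

For each block, draw digits $x=(x_1,\dots,x_d)$ uniformly from $[q-1]^d$, independently of the other blocks. The $i$th user of the block is served at local time
$$\tau_i(x)=\sum_{l\le i}x_lq^{d-l},\qquad\text{with }\tau_0=0.$$

Suppose that exactly $i<d$ users of the current block have been served by local time $t$. Then $\tau_i\le t<\tau_{i+1}<\tau_i+q^{d-i}$, so $x_1,\dots,x_i$ are the leading digits of the $d$-digit base-$q$ expansion of $t$. The past of the block is thus determined by $t$ and $i$. If $i=d$, the future of the block is deterministic. Since blocks are independent, the served sets form a service chain.

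Fix families $F_t$ of size at most $m$, and fix a block. Let $\mathcal E\subseteq[q-1]^d$ be the set of outcomes for which $X_t\in F_t$ in every round of this block. This condition does not depend on the digits of other blocks. Call position $i$ a *branch* of $x\in\mathcal E$ if some $x'\in\mathcal E$ agrees with $x$ before position $i$ and has $x_i'>x_i$. In that case,
$$\tau_{i-1}(x')\le\tau_d(x)<\tau_i(x').$$
So at local time $\tau_d(x)$, outcome $x'$ has served exactly $i-1$ users of the block, while $x$ has served $d$. The family for that round contains a different set for each branch, and one more for $x$. Hence $x$ has at most $m-1$ branches.

At a position that is not a branch, $x_i$ is the largest digit that extends $x_1,\dots,x_{i-1}$ within $\mathcal E$. Thus $x$ is determined by its branches and the digits at them, and $|\mathcal E|\le2^d(q-1)^{m-1}$. By independence of the blocks,
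$$c_m\le\big(2^d(q-1)^{m-1-d}\big)^\ell .$$
Since $q=\Theta(T^{1/d})$, Proposition 2 gives the claim. ∎

*Proof of (b).* By backward induction, ALL has a deterministic optimal policy $\sigma(s,U)$ that depends only on the state and the served set. Let $g=\lfloor(n-1)/m\rfloor$. The *record* of a successful trajectory consists of two items:

- the order in which users are first served, with ties broken by index;
- the rounds $t_1,\dots,t_g$ in which the number of served users first becomes at least $m,2m,\dots,gm$.

There are at most $n!\,T^g$ records. Fix one that has probability at least $\mathrm{OPT}/(n!\,T^g)$ under $\sigma$.

Define a policy with memory $\mu\in\{0,\dots,m-1\}$, initially 0. In round $t$, let $\hat U$ be the first $\min\{n,\ m\,|\{l:t_l<t\}|+\mu\}$ users in the fixed order. The policy plays $\sigma(s,\hat U)$ and then sets $\mu$ to $|\hat U\cup\{i:r_{t,i}>0\}|\bmod m$.

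Consider a trajectory of $\sigma$ with the fixed record. As long as $U_{t-1}\ne[n]$, we have $\lfloor|U_{t-1}|/m\rfloor=|\{l:t_l<t\}|$, and so $\hat U=U_{t-1}$ by induction. The new policy therefore reproduces this trajectory until everyone is served. This proves the first inequality. The second follows from $\mathrm{ALL}\le\mathrm{NSW}\le RT\cdot\mathrm{ALL}$. ∎

## 7 Computing Stationary Policies

The instances of Section 5.1 have very many states. We now show that, for fixed $n$, the exponent $n-1$ already occurs in small instances, and that it is also a computational threshold. Probabilities are given as rationals in binary. We reduce from the following result.

**Lemma 6 (Zuckerman [16]).** *For every $\eta'\in(0,1)$, it is NP-hard to approximate the clique number, and hence the independence number, of an $N$-vertex graph within a factor $N^{1-\eta'}$.*

**Theorem 3.** *Fix $n\ge2$, and consider NSW with binary rewards.*

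*(a) For infinitely many $T$, there is an MOMDP with $O(T^2)$ states, at most two actions per state, and $\mathrm{OPT}/\mathrm{OPT}_1=\Omega(T^{n-1})$.*

*(b) For every $\eta\in(0,1)$, it is NP-hard to find a stationary policy of value at least $\mathrm{OPT}_1/T^{n-1-\eta}$, even with at most two actions per state.*

*(c) A stationary policy of value at least $\mathrm{OPT}/\big(3D(1+\log_2T)\big)$ can be found in polynomial time.*

*Proof of (a) and (b).* Take a graph on $[N]$ with independence number $\alpha$, and let $\epsilon=1/(2N)$. We build a gadget for one user.

For each vertex $v$ there is a *track* of states $(v,0),\dots,(v,2N)$, where $(v,t)$ has *height* $|t-2v|$. For $t<2N$, an action leads from $(v,t)$ to $(v,t+1)$.

- If $t<2v$, it is a *down* move. It succeeds with probability $\epsilon$ and otherwise stops the episode.
- If $t\ge2v$, it is an *up* move and always succeeds.

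The user is paid 1 on each arrival at height 0. To enter the gadget, the environment draws $v$ uniformly, moves to $(v,0)$ with probability $\epsilon^{2N-2v}$, and otherwise stops.

For each edge $\{u,v\}$ with $u<v$, merge the states $(u,u+v)$ and $(v,u+v)$, which both have height $v-u$. The merged state offers the up move of track $u$ and the down move of track $v$. A state $(v,t)$ can be merged only with $(t-v,t)$, so every state has at most two actions.

A path through the gadget from $(v,0)$ that pays the user makes $2v+j$ down moves for some $j\ge0$, and it pays at most $j+1$ times. If $j=0$, it moves down $2v$ times and then only up, so it is track $v$.

A deterministic stationary policy determines one path from each entry state. Let the *score* of the gadget be the expectation of the $n$th root of the payment, counting episodes that stop in the gadget as 0. In units of $\epsilon^{2N}/N$, entry $v$ contributes 1 to the score if its path is track $v$. Otherwise it contributes at most
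$$\max_{j\ge1}\,(j+1)\epsilon^j=2\epsilon=1/N .$$
Two adjacent vertices cannot both follow their tracks, since they need different actions at their merged state. The tracks of an independent set are disjoint and can all be followed. So the best stationary score lies between $\alpha$ and $\alpha+1\le2\alpha$ units. A policy that remembers $v$ scores $N$ units.

Place gadgets for users $1,\dots,n-1$ in series, and add a last round that pays 1 to user $n$. Then $T=(n-1)(2N+1)+1$, and there are $O(T^2)$ states. Stopped episodes have NSW zero, and the entry draws are independent. So the value of a deterministic stationary policy is the product of its scores. With $\omega=(\epsilon^{2N}/N)^{n-1}$, we get
$$\alpha^{n-1}\omega\le\mathrm{OPT}_1\le(2\alpha)^{n-1}\omega,\qquad\mathrm{OPT}\ge N^{n-1}\omega .$$
The complete graph gives (a).

The construction takes polynomial time, since each probability has $O(N\log N)$ bits. The value of a given stationary policy can be computed within a factor 2 in polynomial time, by tracking the distribution of the state and the at most $(T+1)^n$ accumulated reward vectors. A policy as in (b) would therefore determine $\alpha$ within a factor $O(N^{1-\eta/(n-1)})$. By Lemma 6, this is NP-hard. ∎

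*Proof of (c).* For integers $0\le k\le\log_2T$, put
$$\psi_k(y)=2^{k/n}\big(1-(1-2^{-k})^y\big).$$
For integers $y\ge0$, Bernoulli's inequality gives $\psi_k(y)\le2^{k/n}\min\{1,y2^{-k}\}\le y^{1/n}$. If $2^k\le y<2^{k+1}$, then $\psi_k(y)\ge(1-1/e)\,2^{k/n}\ge y^{1/n}/3$.

By (3), each of the at most $D(1+\log_2T)$ terms $Z_C\psi_k(Y_C)$ is at most NSW, and NSW is at most three times their sum. The recursion in Lemma 4 maximizes the expectation of each term in polynomial time. Return the policy whose term has the largest maximum. The maxima have rational $n$th powers, so they can be compared exactly. ∎

For fixed $n$ and binary rewards, dynamic programming over accumulated rewards [2] finds a nearly optimal general policy in polynomial time. In this setting, insisting on stationarity both lowers the welfare and makes optimization harder.

## 8 Future Work

For fixed $n$ and binary rewards, our bounds on the price for NSW differ by a factor $O(\log T)$, and we have not determined whether that factor is needed. For fixed $n$ and unrestricted rewards, we only place the price between $\Omega(T^{n-1})$ and $T^n$. The exact exponent for general $m$ in Theorem 2 is also open. Finally, our constructions rely on rare events, and it would be useful to bound the price in terms of the optimal probability of serving every user.
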